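# THE MINIMAX SIMULATION COST OF ONLINE INPUT UNCERTAINTY QUANTIFICATION: A log log T LAW FOR REGULAR MODELS AND DATA-AVERAGED ERROR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When input data arrive sequentially, old simulation outputs can be reused for a while before new ones are needed. We determine how many are needed. The simulator is a black box with output in $[0,1]$. The posterior c.d.f. of its output must be reported with expected $L^2$ error at most $\varepsilon$ at each time up to $T$, where the expectation includes data drawn from the Bayesian model. For regular parametric input models, small $\varepsilon$ and large $T$, the minimax number of evaluations is of exact order $\varepsilon^{-4}\log(1+\varepsilon^2\log T)$. The lower bound covers all adaptive methods, even when the performance measure is continuous and evaluated exactly. The upper bound extends to every Bayesian input model, with $\log T$ replaced by a measure of the information in the data. For identifiable models, a finite expected number of evaluations, depending on the simulator, suffices for an infinite horizon.

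## 1 INTRODUCTION

Each new input data point changes the posterior distribution of the input parameter, and with it the posterior distribution of the system performance. Rerunning the simulation at every time stage is expensive. Zhou and Liu (2018) therefore reweight and resample old outputs, and restart when the sample has deteriorated. Their error bound grows geometrically between restarts. They leave the best restarting criterion open, and they doubt that a time-uniform bound is possible for a static parameter. This raises a basic question: how many evaluations does the best possible method need over a long horizon $T$?

Existing answers concern particular ways of reusing samples. Importance sampling from one proposal needs a sample size roughly exponential in the Kullback–Leibler divergence (Chatterjee and Diaconis 2018). Pooling outputs across time stages reduces the variance (Feng and Staum 2017; Liu and Zhou 2019). In regular models it is enough to refresh the sample at geometrically spaced times (Chopin 2002), which leads to order $\varepsilon^{-2}\log T$ evaluations for accuracy $\varepsilon$. For general slowly varying sequences, Gokhale et al. (2026) obtain a cost governed by the path length. We know of no earlier method with sublogarithmic cost in $T$, and of no lower bound for all methods that grows with $T$.

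In this paper we show that, for regular models and error averaged over the data, the minimax cost is of order

$$\varepsilon^{-4}\log(1+\varepsilon^2\log T).$$

Thus order $\varepsilon^{-2}\log T$ cannot be improved while $\log T\le\varepsilon^{-2}$. Beyond that point the dependence on the horizon improves exponentially, to $\log\log T$, and no further. The reason is that the posterior c.d.f. of the output is a bounded martingale, so $O(\varepsilon^{-2})$ restarts suffice for any horizon. Only the cost of finding the restart times grows with $T$. Our lower bound shows that every accurate method implicitly pays for this search.

Three restrictions should be kept in mind. First, we control the error at each fixed time, averaged over the Bayesian model, whereas Zhou and Liu condition on the data. Our lower bound applies to their stronger requirement as well, but our upper bound does not. Second, the error is absolute, as in their weak convergence theorem, and is not relative to the width of a credible interval. Third, the lower bound is a worst case over bounded continuous performance measures, with no prescribed smoothness.

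Several of our tools are borrowed. Counting the moves of a bounded martingale is a standard device, used for example by Aaronson (2005). Our search is probabilistic bisection (Horstein 1963), analyzed in the spirit of Karp and Kleinberg (2007) and Gretta and Price (2023). Our multiscale test follows Levin's work investment strategy (see Berman et al. 2014). Our reweighting step is a Poisson form of coordinated sampling (Cohen 2015; Li and El Gamal 2018). The lower bound combines the augmented indexing argument (Miltersen et al. 1998), an information direct sum (Bar-Yossef et al. 2004), and conductances on trees (Evans et al. 2000). Graf and Thuot (2026) study the cost of locating change points of a function that is observed directly with noise. Here, in contrast, each evaluation depends on all the hidden change points at once. Nguyen (2026) studies checkpoint schedules when revisions of a Bayes decision are charged, rather than evaluations.

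## 2 ONLINE QUANTIFICATION WITH PLANNED RESTARTS

The input parameter $\theta\in\Theta$ has prior $\pi_0$. Given $\theta$, the data $\xi_1,\xi_2,\ldots$ are i.i.d. from $F(\cdot;\theta)$. All spaces are standard Borel. Let $\pi_t$ be the posterior given $\xi_{1:t}$, and let $I_T=I(\theta;\xi_{1:T})\in[0,\infty]$ be the mutual information in nats.

An *evaluation* at a chosen parameter returns an independent number $\hat H\in[0,1]$, whose unknown law depends on that parameter. It may be the exact performance measure $H(\theta)$, or an average of simulation replications. The target is

$$G_t(y)\triangleq Pr(\hat H\le y\mid \xi_{1:t}),$$

where $\hat H$ is an evaluation at $\theta$. Let $\|\cdot\|$ be the norm of $L^2[0,1]$. It dominates the Wasserstein-1 distance between c.d.f.s, so it controls all Lipschitz test functions.

A method may evaluate any parameters, chosen adaptively, and reports $\hat G_t$ at time $t$. It is *$\varepsilon$-accurate* if, for every simulator,

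$$E\|\hat G_t-G_t\|\le\varepsilon,\qquad t=0,\ldots,T. \tag{1}$$

The expectation is over $\theta$, the data and the simulation. Let $B(\varepsilon,T)$ be the infimum, over $\varepsilon$-accurate methods, of the worst-case expected number of evaluations. The input model is known, and computing with it or sampling from it is free.

### 2.1 Main Idea and Algorithm

For $s\le t$ and $p=1,2$, define $\rho_p(s,t)\triangleq(E\|G_t-G_s\|^p)^{1/p}$. Since $G_t$ is a martingale in a Hilbert space, both quantities are nondecreasing in $t$. Orthogonality of increments gives

$$\sum_k\rho_2(t_k,t_{k+1})^2\le1\qquad\text{for all } t_1\le t_2\le\cdots. \tag{2}$$

Hence $O(\varepsilon^{-2})$ restarts are enough if they are well placed. The numbers $\rho_p(s,t)$ do not depend on the realized data, so the restart times can be found in advance from synthetic data.

We first divide $\{0,\ldots,T\}$ into *periods*. The first starts at $s_1=0$. The next start $s_{i+1}$ is the first $t>s_i$ with $I(\theta;\xi_{s_i+1:t}\mid\xi_{1:s_i})>1$. By the chain rule, the number of periods satisfies

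$$L\le1+\min\{T,I_T\}.$$

Put $M=\lceil\varepsilon^{-2}\rceil$ and $n_0=\lceil\varepsilon^2L\rceil$, and let $R$ be the least odd integer exceeding $200^2\log(n_0+1)$. The algorithm uses two subroutines.

**Test$(s,t)$.** For each integer $r\ge0$ with $\delta_r\triangleq20\cdot2^r\varepsilon\le1$, generate $3^r$ independent synthetic data streams from the Bayesian model. For each stream, evaluate $m_r=\lceil64(r+1)/\delta_r^2\rceil$ independent draws from its posterior at time $s$, and $m_r$ from its posterior at time $t$. The test *fails* if, for some $r$ and some stream, the two empirical c.d.f.s are more than $\delta_r$ apart. Otherwise it *passes*.

**Search$(i,n)$.** For $1\le u<n$, question $u$ is a fresh run of Test$(s_i,s_{i+u})$. Question $0$ always passes and question $n$ always fails, at no cost. Start with the uniform density $w$ on $[0,n+1]$. For $k=1,\ldots,R$:

1. Let $x_k$ be the median of $w$, and ask question $\lfloor x_k\rfloor$.
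2. Set $\sigma_k=1$ if it passes and $\sigma_k=-1$ if it fails.
3. Multiply $w(y)$ by $1+\sigma_k\operatorname{sgn}(y-x_k)/200$.

Let $\bar x$ be the median of $x_1,\ldots,x_R$. Return the element of $\{0,\ldots,n-1\}$ nearest to $\lfloor\bar x-1/2\rfloor$.

Online Quantification of Input Uncertainty: **Planned Restarts (PR)**

- Before the data arrive, split the periods into $\lceil L/n_0\rceil$ consecutive groups of at most $n_0$ periods. Divide each group into *epochs* as follows. If $i$ is its first unassigned period and $n$ of its periods remain, compute $u=$ Search$(i,n)$ and make periods $i,\ldots,i+u$ an epoch.
- During an epoch consisting of periods $i,\ldots,j$, carry out the following steps.
  1. **Restarting**: if $j>i$, evaluate $M$ independent draws from $\pi_{s_i}$ at time $s_i$. Report their empirical c.d.f. at all times $s_i\le t<s_j$.
  2. **Reweighting**: in period $j$, take a Poisson process of points $(\theta',z)\in\Theta\times(0,\infty)$ with intensity $M\pi_{s_j}(d\theta')\,dz$. At time $t$, call a point active if $z\le Z_t(\theta')$, where $Z_t=d\pi_t/d\pi_{s_j}$. Evaluate the active points that have not yet been evaluated, and report $M^{-1}\sum_{\text{active}}1\{\hat H\le\cdot\}$.

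Projecting a report onto the closed convex set of c.d.f.s can only reduce its error.

### 2.2 Error and Cost Bounds

Throughout this subsection $0<\varepsilon\le1$. The first lemma handles the last period of an epoch.

**Lemma 1** The reweighting step uses at most $4M$ evaluations in expectation, and its expected error is at most $M^{-1/2}$ at each time.

*Proof.* Given the data, the parameters of the active points form a Poisson process with intensity $M\pi_t$. The report therefore has mean $G_t$ and mean squared error at most $1/M$.

Draw $\theta'$ from $\pi_{s_j}$, independently of the later data. Then $Z_t(\theta')$ is a nonnegative martingale. At the last time of the period, $E[Z\log Z]$ equals the conditional mutual information, which is at most $1$. The expected number of evaluations is $M\,E\max_tZ_t(\theta')$. Doob's $L\log L$ inequality gives

$$E\max_tZ_t\le\frac e{e-1}\big(1+E[Z\log^+Z]\big)\le\frac e{e-1}\Big(2+\frac1e\Big)<4.\qquad\square$$

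The next lemma shows that the test separates small $\rho_2$ from large $\rho_1$. These are the two norms we need: $\rho_2$ counts the restarts and $\rho_1$ controls the error.

**Lemma 2** Test$(s,t)$ uses at most $6\varepsilon^{-2}$ evaluations. If $\rho_2(s,t)\le\varepsilon$, it fails with probability at most $1/16$. In all cases it passes with probability at most $\exp\{1-\rho_1(s,t)/(32\varepsilon)\}$.

*Proof.* The cost is at most $\sum_r130(r+1)3^r\delta_r^{-2}\le6\varepsilon^{-2}$.

For one stream at scale $r$, let $D=\|G_t-G_s\|$ and let $\hat D$ be its empirical version. The difference of the empirical c.d.f.s averages $m_r$ conditionally i.i.d. vectors of norm at most $1$. Its distance from its conditional mean has expectation at most $m_r^{-1/2}\le\delta_r/8$ and has bounded differences $2/m_r$. McDiarmid's inequality yields

$$Pr(|\hat D-D|>\delta_r/2\mid\text{stream})\le e^{-m_r(3\delta_r/8)^2/2}\le e^{-4.5(r+1)}.$$

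If $\rho_2\le\varepsilon$, the union bound and Chebyshev's inequality bound the failure probability by

$$\sum_r3^r\big(4\varepsilon^2\delta_r^{-2}+e^{-4.5(r+1)}\big)\le0.04+0.012<1/16.$$

Next let $p_r=Pr(D>3\delta_r/2)$. Since $D\le1$, we have $\rho_1\le30\varepsilon(1+\sum_r2^rp_r)$, where the sum runs over the scales used. Each stream at scale $r$ independently causes failure with probability at least $0.98p_r$. The test thus passes with probability at most

$$\exp\Big\{-0.98\sum_r3^rp_r\Big\}\le\exp\{1-\rho_1/(32\varepsilon)\}.\qquad\square$$

The following lemma bounds both undershooting and overshooting in the search. The passing probabilities need not be monotone.

**Lemma 3** Let $n\le n_0$ and $u=$ Search$(i,n)$.

(i) With probability at least $1/2$, either $u=n-1$ or $\rho_2(s_i,s_{i+u+1})>\varepsilon$.

(ii) For $\lambda\ge400\varepsilon$, $Pr(\rho_1(s_i,s_{i+u})>\lambda)\le e^{-R\lambda/(400\varepsilon)}$.

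*Proof.* Because each update is centered at the median, $w$ remains a probability density. Let $J$ be a union of two disjoint unit intervals in $[0,n+1]$, and put $g(x)=\int_J\operatorname{sgn}(y-x)\,dy$.

By Jensen's inequality on each interval, $\int_J\log w\le0$ at the end of the search. Initially this integral is $-2\log(n+1)$. Using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we obtain the deterministic bound

$$\sum_k\sigma_kg(x_k)\le400\log(n+1)+R/100\le R/50. \tag{3}$$

(i) Let $a\le n-1$ be the largest index with $\rho_2(s_i,s_{i+a})\le\varepsilon$. It suffices to show $Pr(u<a)\le1/2$, so assume $a\ge1$. Take $J=[a,a+1)\cup[n,n+1)$.

Rounds with $x_k\ge a+1$ contribute nonnegatively to (3), since $g=0$ on $[a+1,n]$ and question $n$ fails. For $x<a+1$ we have $0\le g(x)\le2$, and $g(x)\ge1$ if $x\le a+1/2$.

Let $W$ count the failures among rounds with $x_k<a+1$. If $u<a$, at least half of the rounds have $x_k<a+1/2$. Then (3) gives $R/2-3W\le R/50$, that is, $W\ge0.16R$. Lemma 2 gives $EW\le R/16$, and Markov's inequality proves (i).

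(ii) Let $a\in\{1,\ldots,n-1\}$ be the smallest index with $\rho_1(s_i,s_{i+a})>\lambda$. If there is none, there is nothing to prove. Take $J=[0,1)\cup[a,a+1)$.

Rounds with $x_k<a$ contribute nonnegatively, since question $0$ passes and $g=0$ on $[1,a]$. For $x\ge a$ we have $-2\le g(x)\le0$, and $g(x)\le-1$ if $x\ge a+1/2$. As before, $u\ge a$ forces at least $0.16R$ passes among rounds with $x_k\ge a$.

Each such pass has conditional probability at most $e^{1-\lambda/(32\varepsilon)}$. A union bound over subsets of rounds gives

$$Pr(u\ge a)\le2^Re^{0.16R(1-\lambda/(32\varepsilon))}\le e^{R(1-\lambda/(200\varepsilon))}\le e^{-R\lambda/(400\varepsilon)}.\qquad\square$$

Combining the three lemmas gives the upper bound.

**Theorem 1** There is an absolute constant $C$ such that, for every Bayesian input model, every $0<\varepsilon\le1$ and every $T$,

$$B(\varepsilon,T)\le C\varepsilon^{-4}\log\big(1+\varepsilon^2(1+\min\{T,I_T\})\big).$$

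The bound is attained by Algorithm PR run with $\varepsilon/551$. In expectation it uses $O(\varepsilon^{-2})$ epochs and $O(\varepsilon^{-4})$ evaluations outside the planning step, regardless of $T$.

*Proof.* We analyze PR with parameter $\varepsilon$ and rescale at the end.

A group contains at most $n_0$ searches. By Lemma 3(ii), for $\lambda\ge400\varepsilon$ the probability that one of its epochs has $\rho_1(s_i,s_j)>\lambda$ is at most

$$n_0e^{-R\lambda/(400\varepsilon)}\le e^{-\lambda/(400\varepsilon)}.$$

Integrating over $\lambda$, the epoch containing a fixed time $t$ satisfies $E\rho_1(s_i,s_j)\le550\varepsilon$.

The plan is independent of the real data. Given the plan, the expected error at time $t$ is at most $M^{-1/2}+\rho_1(s_i,s_j)$ in the restarting step, and at most $M^{-1/2}$ in the reweighting step. Hence the expected error is at most $551\varepsilon$.

Call a search successful if the event in Lemma 3(i) occurs. A successful search either ends a group or uses up more than $\varepsilon^2$ of the sum in (2). There are at most $\varepsilon^{-2}+1$ groups, so there are at most $3\varepsilon^{-2}$ successes. Each search succeeds with conditional probability at least $1/2$. The expected number of searches, and thus of epochs, is therefore at most $6\varepsilon^{-2}$.

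Each epoch costs at most $5M$ evaluations online in expectation, and at most $6R\varepsilon^{-2}$ in planning. If $\varepsilon^2L>1$, then $R=O(\log(1+\varepsilon^2L))$ and the bound follows. If $\varepsilon^2L\le1$, then $n_0=1$ and planning is free. The cost is then at most $4ML=O(\varepsilon^{-4}\log(1+\varepsilon^2L))$. □

The next corollary gives a time-uniform bound with a finite simulation effort.

**Corollary 2** Suppose the input model is identifiable, and let $0<\varepsilon\le1$. There is a method that, for every simulator, satisfies (1) for all $t\ge0$ and uses a finite expected number of evaluations.

*Proof.* By Doob (1949), in an identifiable model on standard Borel spaces $\theta$ is almost surely a measurable function of the infinite data sequence. Thus $\pi_\infty$ is the point mass at $\theta$, and martingale convergence gives $\rho_2(t,\infty)\to0$. Test$(t,\infty)$ can be run by evaluating at the parameter that generated each synthetic stream. Lemma 2 still applies.

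For $k=1,2,\ldots$, repeat Test$(2^k,\infty)$ and take a majority. With $O(k+\log(1/\varepsilon))$ repetitions, each of the following errors has probability at most $\varepsilon2^{-k}$:

- the majority passes although $\rho_1(2^k,\infty)>128\varepsilon$;
- the majority fails although $\rho_2(2^k,\infty)\le\varepsilon$.

Let $\hat k$ be the first $k$ at which the majority passes. Then $E\rho_1(2^{\hat k},\infty)\le129\varepsilon$, and $Pr(\hat k>k)\le2^{-k}$ for all large $k$.

Run the method of Theorem 1 up to time $2^{\hat k}$, and repeat its last report forever. The expected error is at most $130\varepsilon$ at every time. For fixed $\varepsilon$, the expected cost is $O(E\hat k^2)<\infty$. Rescaling $\varepsilon$ completes the proof. □

## 3 LOWER BOUND FOR PARAMETRIC INPUT MODELS

We now show that Theorem 1 cannot be improved when the posterior contracts at the usual rate. We call a model *regular* if it satisfies the following assumption, which is checked for two standard models in Section 4.

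**Assumption 1** $\Theta$ is a metric space, and there are a continuous function $\psi:\Theta\to\mathbb R$ and a constant $A\ge1$ with the following properties.

(i) For $t\ge1$, let $\vartheta,\vartheta'$ be the values of $\psi$ at two conditionally independent draws from $\pi_t$. Averaging over the data,

$$E|\vartheta-\vartheta'|\le A/\sqrt t,\qquad Pr(|\vartheta-\vartheta'|\le h)\le Ah\sqrt t\quad\text{for all }h>0.$$

(ii) $I_T\le A\log T$ for $T\ge2$.

### 3.1 Main Idea and Construction

The data reveal the digits of $\psi(\theta)$ one after another. We build a random performance measure whose posterior mean jumps by order $\varepsilon$ at $K$ hidden digits, with $K$ up to order $\varepsilon^{-2}$. An accurate method must learn a constant fraction of the bits describing these positions. We also add Gaussian terms between the hidden digits. They allow us to show that one evaluation yields only $O(\varepsilon^2)$ information about all the positions together.

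**Parameters.** Let $\gamma=10^{-6}$, and let $b$ be the least integer with $4A/\sqrt b\le\gamma$. Assume $\varepsilon\le1/8000$ and $T\ge b^5$. Set

$$\Delta=400\varepsilon,\qquad t_\ell=b^{2\ell+1},\qquad L=\max\{\ell:t_\ell\le T\},\qquad K=\min\Big\{\Big\lfloor\frac1{400\Delta^2}\Big\rfloor,\Big\lfloor\frac L2\Big\rfloor\Big\}.$$

Let $n=2^q\ge2$ be the largest power of two not exceeding $L/K$.

**Cells.** Let $\zeta$ be uniform on $[0,1)$. The *cells of level* $k\ge0$ are the intervals $\zeta+b^{-k}[m,m+1)$, $m\in\mathbb Z$. Let $\kappa_{k,\ell}$ be the probability that $\vartheta$ and $\vartheta'$, drawn at time $t_\ell$, lie in the same cell of level $k$. Assumption 1(i) gives

$$1-\kappa_{k,\ell}\le Ab^{k-\ell-1/2},\qquad\kappa_{k,\ell}\le Ab^{\ell+1/2-k}.$$

Consequently,

$$\sum_{k\le\ell}(1-\kappa_{k,\ell})+\sum_{k>\ell}\kappa_{k,\ell}\le\gamma. \tag{4}$$

Fix $k_*>L$ so large that $\kappa_{k_*,\ell}\le\gamma\Delta^2$ for all $\ell\le L$.

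**The performance measure.** Draw $U_1,\ldots,U_K$ independently and uniformly from $\{1,\ldots,n\}$. Define the following random step functions on $\mathbb R$, with all cell values independent:

- $S_j$ is a uniform random sign on each cell of level $(j-1)n+U_j$;
- $\Gamma_j$ is standard normal on each cell of level $jn$;
- $N$ is standard normal on each cell of level $k_*$.

Write $X_1,\ldots,X_{2K+1}$ for the sequence $\Delta S_1,\Delta\Gamma_1,\ldots,\Delta S_K,\Delta\Gamma_K,N$. Their levels $k_1,\ldots,k_{2K+1}$ are nondecreasing. Put $X=\sum_rX_r$.

Let $\beta(x)=\beta_0(x-\zeta)$, where $\beta_0:\mathbb R\to[0,1]$ is continuous, has period $b^{-k_*}$, vanishes at $0$, and has average at least $1-\gamma\Delta$. Define

$$H(\theta)=\tfrac12+\tfrac12\,\beta(\psi(\theta))\sin X(\psi(\theta)).$$

Every realization of $H$ is continuous with values in $[0,1]$. The construction is independent of $\theta$ and the data.

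**The method.** Fix a method that evaluates $H$ exactly and has finite worst-case expected cost. Suppose that, for every continuous $H$ with values in $[0,1]$, it estimates $\int H\,d\pi_t$ by $\hat m_t$ with expected error at most $\varepsilon$ for all $t\le T$. Any $\varepsilon$-accurate method does this with $\hat m_t=1-\int_0^1\hat G_t$.

We give the method $\zeta$ and all the data in advance. We also answer an evaluation at $\theta'$ with $X(\psi(\theta'))$, which determines $H(\theta')$. We may then assume that no cell of level $k_*$ is queried twice.

Let $Q$ be the number of queries and $\mathcal T$ the sequence of answers. Let $\mathcal W_j$ consist of $\theta$, the data, $\zeta$, the method's random seed, the pairs $(U_{j'},S_{j'})$ for $j'\ne j$, and the functions $\Gamma_{j'}$ for $j'<j$. Note that $U_j$ is independent of $\mathcal W_j$.

### 3.2 Information Bounds

The first lemma shows that an accurate method learns about every hidden level.

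**Lemma 4** Suppose Assumption 1(i) holds. For each $j$, $I(U_j;\mathcal T\mid\mathcal W_j)\ge q/3$.

*Proof.* Condition on any value of $(U_1,\ldots,U_K)$. Put

$$\omega_r=\prod_{r'>r}E\cos X_{r'},\qquad V_r=\omega_r\sin(X_1+\cdots+X_r),\qquad D_r=V_r-V_{r-1},$$

with $V_0=0$. The terms $X_r$ are symmetric, so $V_r(x)$ is the Doob martingale of $\sin X(x)$. Since sine is 1-Lipschitz, $v_r\triangleq E D_r(x)^2$ is at most $\Delta^2$ for $r\le2K$, and at most $1$ for $r=2K+1$.

Given $\zeta$, the expectation $E[D_r(x)D_{r'}(x')]$ equals $v_r$ if $r=r'$ and $x,x'$ share a cell of level $k_r$. Otherwise it is zero.

Let $\vartheta=\psi(\theta)$ for the true parameter, whose conditional law given $\xi_{1:t}$ is $\pi_t$. Expanding the square gives, for $1\le\ell\le L$,

$$E\Big(\int\sin X(\psi)\,d\pi_{t_\ell}-\sum_{r:k_r\le\ell}D_r(\vartheta)\Big)^2=\sum_{r:k_r\le\ell}v_r(1-\kappa_{k_r,\ell})+\sum_{r:k_r>\ell}v_r\kappa_{k_r,\ell}\le3\gamma\Delta^2.$$

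The last step uses (4), the choice of $k_*$, and the fact that each level carries at most two terms. Also $E[1-\beta(\vartheta)]\le\gamma\Delta$, because the shift is uniform.

Take $\ell=(j-1)n+u$ with $1\le u<n$. The preceding bounds and the accuracy of the method imply

$$E\big|2\hat m_{t_\ell}-1-V_{2j-2}(\vartheta)-1\{U_j\le u\}D_{2j-1}(\vartheta)\big|\le2\varepsilon+3\sqrt\gamma\,\Delta=0.008\Delta. \tag{5}$$

With $x=(X_1+\cdots+X_{2j-2})(\vartheta)$, the addition formula gives

$$|D_{2j-1}(\vartheta)|=\omega_{2j-1}\sin\Delta\,|\cos x|.$$

Here $\omega_{2j-1}\ge e^{-1/2}(1-K\Delta^2)\ge0.6$ and $\Delta\le1/20$. Moreover $Pr(|x|>1)\le2K\Delta^2\le0.005$. Hence $|D_{2j-1}(\vartheta)|\ge\Delta/4$ with probability at least $0.995$.

Declare "$U_j\le u$" when $|2\hat m_{t_\ell}-1-V_{2j-2}(\vartheta)|\ge\Delta/8$. This rule is a function of $(\mathcal T,\mathcal W_j)$. By (5) and Markov's inequality, it errs with probability at most $0.064+0.005<0.1$, for every $u$ and every value of $U_j$.

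Given the more significant bits of $U_j-1$, the next bit is the indicator of $U_j>u$ for a known $u\in\{1,\ldots,n-1\}$. By Fano's inequality, each of the $q$ bits contributes at least $\log2+0.1\log0.1+0.9\log0.9>1/3$ to the information. The chain rule completes the proof. □

The next lemma is the key step. A query is affected by all $K$ hidden levels, yet the total information it provides has no factor of $K$.

**Lemma 5** $\displaystyle\sum_{j=1}^KI(U_j;\mathcal T\mid\mathcal W_j)\le88\Delta^2\,EQ$.

*Proof.* It suffices to treat methods with a bounded number of queries. The general case follows by truncating the transcript and passing to the limit.

*Step 1: a telescoping sum.* Fix a finite set of query points, and let $v$ be a cell of level at most $jn$. Let $\Sigma_{j,v}$ be the covariance matrix of $\Delta\sum_{j'\ge j}\Gamma_{j'}+N$ at the query points in $v$. Define

$$a_j(v)\triangleq\Delta^2\,\mathbf 1^\top\Sigma_{j,v}^{-1}\mathbf 1,$$

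with value zero if $v$ contains no query. In particular, $a_{K+1}(v)$ is $\Delta^2$ times the number of queries in $v$.

For $j\le K$, the matrix $\Sigma_{j,v}$ is block diagonal over the cells $z\subseteq v$ of level $jn$. Also $\Sigma_{j,z}=\Sigma_{j+1,z}+\Delta^2\mathbf 1\mathbf 1^\top$. The Sherman–Morrison formula gives

$$a_j(v)=\sum_{z\subseteq v}a_j(z),\qquad a_j(z)=\frac{a_{j+1}(z)}{1+a_{j+1}(z)}. \tag{6}$$

By induction, one additional query increases $a_j(v)$ by at most $\Delta^2\le1$.

Let $\varphi(a)=a^2/(1+a)=a-a/(1+a)$. This function is convex and vanishes at zero, so it is superadditive. Let $\bar a_j$ be the sum of $a_j$ over all cells of level zero, and put $\bar a_0=0$. Let $\mathcal V_j$ be the set of cells on which $S_j$ is defined. Superadditivity and (6) give

$$\sum_{v\in\mathcal V_j}\varphi(a_j(v))\le\sum_{z\text{ of level }(j-1)n}\varphi(a_j(z))\le\bar a_j-\bar a_{j-1}.$$

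Therefore, for every set of $Q$ query points,

$$\sum_{j=1}^K\sum_{v\in\mathcal V_j}\varphi(a_j(v))\le\bar a_K\le\bar a_{K+1}=\Delta^2Q. \tag{7}$$

*Step 2: the information in one query.* Fix $j$ and condition on $\mathcal W_j$. After the known terms are subtracted, the answer to query $i$ at the point $x_i$ is

$$y_i=\Delta S_j(x_i)+\Delta\sum_{j'\ge j}\Gamma_{j'}(x_i)+N(x_i).$$

Let $P_u$ be the law of the transcript given $U_j=u$. Let $P_\emptyset$ be its law when the term $\Delta S_j$ is deleted from the answers. Since $P_\emptyset$ does not depend on $u$,

$$I(U_j;\mathcal T\mid\mathcal W_j)\le E\,\mathrm{KL}(P_{U_j}\|P_\emptyset).$$

Each query point is a function of the earlier answers, so the usual Gaussian conditioning formulas apply. Under $P_\emptyset$, the conditional law of $y_i$ is $\mathcal N(\lambda_i^\top y_{<i},\varsigma_i^2)$, where $\lambda_i$ and $\varsigma_i$ depend only on $x_1,\ldots,x_i$. The weights $\lambda_i$ are supported on queries in the same cell of level $jn$ as $x_i$. Put

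$$e_i=\frac{y_i-\lambda_i^\top y_{<i}}{\varsigma_i},\qquad\delta_i=\frac{\Delta(1-\lambda_i^\top\mathbf 1)}{\varsigma_i}.$$

Now work under $P_u$, and let $v\in\mathcal V_j$ contain $x_i$. Given the signs and the past, $e_i\sim\mathcal N(S_j(v)\delta_i,1)$. By the Schur complement formula, query $i$ increases $a_j(v)$ by exactly $\delta_i^2$.

Given only the past, the mean of $S_j(v)$ is $\tau_i=\tanh(\sum\delta_{i'}e_{i'})$, where the sum is over earlier queries in $v$. Thus $e_i$ is a mixture of $\mathcal N(\pm\delta_i,1)$ with weights $(1\pm\tau_i)/2$. Let $\mathrm{kl}_i$ be its divergence from $\mathcal N(0,1)$. Convexity gives the first bound below, and the $\chi^2$ divergence gives the second:

$$\mathrm{kl}_i\le\delta_i^2/2,\qquad\mathrm{kl}_i\le\cosh(\delta_i^2)-1+\tau_i^2\sinh(\delta_i^2)\le\delta_i^4+2\tau_i^2\delta_i^2. \tag{8}$$

The chain rule gives $\mathrm{KL}(P_u\|P_\emptyset)=E\sum_i\mathrm{kl}_i$.

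*Step 3: summing over one cell.* Fix $v\in\mathcal V_j$, and let $a$ be the final value of $a_j(v)$. Call a query in $v$ *early* if $a_j(v)<1$ just before it. By the first bound in (8), the other queries in $v$ contribute at most $(a/2)1\{a\ge1\}\le\varphi(a)$.

Let $\alpha_i$ and $W_i$ be the sums of $\delta_{i'}^2$ and of $\delta_{i'}(e_{i'}-S_j(v)\delta_{i'})$ over early queries $i'<i$ in $v$. Let $\alpha$ and $W$ be their final values. Then $\alpha\le\min\{a,2\}$, so $\alpha^2\le3\varphi(a)$.

Being early and lying in $v$ are predictable events. Given the signs, the increments of $W_i$ are therefore conditionally centered normal, with variances equal to the increments of $\alpha_i$. It follows that $W_i^4-6\alpha_iW_i^2+3\alpha_i^2$ is a martingale. By Cauchy–Schwarz,

$$EW^4\le6E[\alpha W^2]\le6(E\alpha^2)^{1/2}(EW^4)^{1/2},$$

so $EW^4\le36E\alpha^2$. Expanding the increments of $W_i^4$ now shows that

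$$E\sum_{\text{early}}W_i^2\delta_i^2\le EW^4/6\le6E\alpha^2.$$

For an early query, $\tau_i^2\le2\alpha_i^2+2W_i^2\le2\alpha+2W_i^2$. The second bound in (8) gives

$$E\sum_{\text{early}}\mathrm{kl}_i\le(1+4+24)E\alpha^2\le87E\varphi(a).$$

The cell $v$ thus contributes at most $88E\varphi(a_j(v))$. Summing over $v$ and $j$ and applying (7) proves the lemma. □

The two lemmas give the lower bound.

**Theorem 3** Suppose Assumption 1(i) holds. There are $c>0$ and $T_0$, depending only on $A$, such that

$$B(\varepsilon,T)\ge c\,\varepsilon^{-4}\log(1+\varepsilon^2\log T)\qquad\text{for all }\varepsilon\le1/8000,\ T\ge T_0.$$

The bound holds even if $H$ is continuous and evaluated exactly, only its posterior mean is required, and all the data are known in advance.

*Proof.* Take $T_0=b^5$. Lemmas 4 and 5 give $EQ\ge Kq/(264\Delta^2)$. This is an average over continuous functions $H$, so it is a lower bound on the worst-case expected cost.

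If $K=\lfloor L/2\rfloor$, then

$$Kq\ge L/3\ge\tfrac13\varepsilon^{-2}\log(1+\varepsilon^2L).$$

Otherwise $K$ lies between an absolute constant times $\varepsilon^{-2}$ and $\varepsilon^{-2}$. Since $q$ is at least an absolute constant times $\log(1+L/K)$, the product $Kq$ is again at least an absolute constant times $\varepsilon^{-2}\log(1+\varepsilon^2L)$.

Finally, $L\ge c'\log T$ for some $c'\in(0,1]$ depending only on $b$, and $\log(1+c'x)\ge c'\log(1+x)$. □

Theorems 1 and 3 together determine the minimax cost.

**Corollary 4** Suppose Assumption 1 holds. For $\varepsilon\le1/8000$ and $T\ge T_0$,

$$B(\varepsilon,T)\asymp\varepsilon^{-4}\log(1+\varepsilon^2\log T),$$

with constants depending only on $A$.

**Remark 1:** Theorem 3 applies to every restarting criterion, every reweighting scheme and every metamodel that is built from evaluations of $H$ and is accurate for all continuous $H$ with values in $[0,1]$. It also shows that, under Assumption 1(i) and for small $\varepsilon$, the finite cost in Corollary 2 cannot be bounded uniformly over such $H$.

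**Remark 2:** The constants are not optimized, and PR is meant to establish the rate. In low-dimensional regular models, the regime $\log T>\varepsilon^{-2}$ involves extremely long horizons. For shorter ones, the message of Theorem 3 is that order $\varepsilon^{-2}\log T$ is unavoidable in the worst case.

## 4 EXAMPLES

**Example 1** Consider the input model in the queueing experiment of Zhou and Liu (2018). The data are exponential with rate $\theta$, and the prior is Gamma with shape $\nu\ge1$. Take $\psi(\theta)=\log\theta$.

Under $\pi_t$, $\log\theta$ is a translate of the logarithm of a Gamma variable with shape $\nu+t$. Its variance is $\sum_{k\ge0}(\nu+t+k)^{-2}\le1/t$. By Stirling's bound, its density is at most $\sqrt{(\nu+t)/(2\pi)}$. These two facts give Assumption 1(i).

The density bound also gives $I_T\le\frac12\log(\nu+T)+O(1)$, which is Assumption 1(ii). Corollary 4 therefore applies to this input model.

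**Example 2** Let $\theta$ be standard normal in $\mathbb R^d$, and let $\xi_t$ be $\theta$ plus standard normal noise. With $\psi$ the first coordinate, $\vartheta-\vartheta'\sim\mathcal N(0,2/(1+t))$. Moreover $I_T=\frac d2\log(1+T)$. Corollary 4 applies for each fixed $d$, and Theorem 1 shows that the cost grows at most logarithmically in $d$.

**Example 3** Let $\theta$ be the input distribution itself, with a Dirichlet process prior. The information $I_T$ may be infinite, and successive posteriors may be mutually singular, so that importance weights do not exist. Theorem 1 still gives $O(\varepsilon^{-4}\log(2+T))$ evaluations, and Corollary 2 still gives finite expected cost over an infinite horizon. This provides a nonparametric extension of the kind that Zhou and Liu (2018) propose as future work, under criterion (1).

## 5 CONCLUSIONS

For bounded black-box simulators, regular input models and error averaged over the data, we have determined the minimax simulation cost of online input uncertainty quantification up to constant factors. The required number of restarts stays bounded as the horizon grows, and the growth in cost comes entirely from locating them. For fixed small accuracy, this growth is exactly of order $\log\log T$. A natural next question is the sharp joint dependence on the dimension and on the smoothness of the performance measure.
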